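\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\re}{Re}
\newcommand{\mean}{\mathsf{E}}
\newcommand{\prob}{\mathsf{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\euler}{\mathbb{C}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Uniformly efficient estimation of the characteristic exponent\\ over all stable laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An estimate of the exponent $\alpha$ of a stable law with four unknown parameters is constructed. Its mean-square deviation does not exceed $1+o(1)$ times the Cram\'er--Rao bound plus $o(\alpha^2/n^2)$, uniformly over the whole family. Totally skewed laws, laws with arbitrarily small $\alpha$ and laws arbitrarily close to the normal law are included. A lower bound shows that the constant is exact whenever $2-\alpha\gg(\log n)/n$, and that the order is exact in the remaining layer.
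\end{abstract}

\section{Introduction}

Stable laws are the possible limits of normalized sums of independent identically distributed random variables, and so they are a standard model for heavy-tailed data. The characteristic exponent determines the weight of the tails and is usually the parameter of main interest.

We use the continuous parametrization $\vartheta=(\alpha,\beta,\mu,\sigma)$, with admissible values
$$0<\alpha\le2,\qquad -1\le\beta\le1,\qquad \mu\in\mathbb R,\qquad \sigma>0 .$$
A stable variable is $X=\mu+\sigma Z$, where
$$
\log\mean e^{ikZ}=-|k|^\alpha+i\beta\omega_\alpha(k),\qquad
\omega_\alpha(k)=k\left(|k|^{\alpha-1}-1\right)\tan\frac{\pi\alpha}2,
$$
and $\omega_1(k)=-\frac2\pi k\log|k|$ by continuity. The characteristic function and the density of $X$ are denoted by $\varphi$ and $f$. By Fourier inversion, $f$ is smooth in $(x,\vartheta)$. Throughout, $\Delta=2-\alpha$, $\euler$ is Euler's constant, and $X_1,\dots,X_n$ are independent copies of $X$. All four parameters are unknown.

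We first recall what is known. Zolotarev (1986) estimated $\alpha$ for a strictly stable sample from the sample variances of $\log|X_i|$ and $\sign X_i$. He reduced a general sample to a strictly stable one of size $n/3$. Yanushkevichiene and Saenko (2013, Theorem~1.1) give a bias of order $n^{-1/2}$ for this estimate and an explicit bound for its mean-square deviation. Before the loss of the factor $3$, the leading term of that bound is asymptotic to $1.1\alpha^2/n$ as $\alpha\to0$ and equals $54/n$ at $\alpha=2$. The bound also contains a term of order $\alpha^{-8}n^{-2}$. Lember and Krutto (2020) obtained finite-sample deviation inequalities for another estimate, for symmetric laws with a known positive lower bound on $\alpha$.

The benchmark for such results is the Cram\'er--Rao bound. For $\alpha<2$, let $I(\alpha,\beta)$ be the Fisher information matrix at $(\alpha,\beta,0,1)$. It is taken with respect to all four parameters if $|\beta|<1$, and with respect to $(\alpha,\mu,\sigma)$ if $|\beta|=1$. Put
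$$V(\alpha,\beta)=\bigl(I(\alpha,\beta)^{-1}\bigr)_{\alpha\alpha},\qquad V(2,\beta)=0 .$$
At a fixed interior point, the suitably restricted maximum likelihood estimate is asymptotically normal with variance $V/n$ (DuMouchel 1973; Matsui 2019). Estimates based on the empirical characteristic function approach or attain this variance (Feuerverger and McDunnough 1981; Matsui and Sueishi 2022). These results concern convergence in distribution, and they do not reach the boundary. At $\alpha=2$ the problem is non-regular (DuMouchel 1983). Moreover $I_{\alpha\alpha}\sim1/(4\Delta\log(1/\Delta))$ as $\Delta\to0$, by Nagaev and Shkol'nik (1988) for $\beta=0$ and by Matsui (2005) for fixed $|\beta|<1$.

Our main result is that a single estimate attains the Cram\'er--Rao bound in mean square, uniformly over all stable laws.

\begin{thm}\label{thm:main}
There are estimates $\hat\alpha_n$, $n\ge12$, and a numerical sequence $\varepsilon_n\to0$ such that, for all admissible $(\alpha,\beta,\mu,\sigma)$,
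\begin{align}
\mean(\hat\alpha_n-\alpha)^2&\le(1+\varepsilon_n)\frac{V(\alpha,\beta)}n+\varepsilon_n\frac{\alpha^2}{n^2},\label{eq:main}\\
|\mean\hat\alpha_n-\alpha|&\le\varepsilon_n\left(\sqrt{V(\alpha,\beta)/n}+\alpha/n\right).\label{eq:bias}
\end{align}
The function $V$ is positive and continuous on $(0,2)\times[-1,1]$. Uniformly in $\beta\in[-1,1]$,
\begin{equation}\label{eq:ends}
V\sim\frac{6\alpha^2}{\pi^2}\quad(\alpha\to0),\qquad V\sim4\Delta\log\frac1\Delta\quad(\alpha\to2).
\end{equation}
In particular, with an absolute constant $C$ and for all $n\ge12$,
$$\mean(\hat\alpha_n-\alpha)^2\le C\alpha^2\left(\frac{\Delta\log(4/\Delta)}n+\frac1{n^2}\right).$$
\end{thm}

The second theorem shows that (\ref{eq:main}) is sharp in the local minimax sense.

\begin{thm}\label{thm:lower}
Let $T_n$ be arbitrary estimates of $\alpha$.

{\rm(a)} Let $(\alpha_n,\beta_n)$ be any admissible sequence with $n(2-\alpha_n)/\log n\to\infty$. Put $V_n=V(\alpha_n,\beta_n)$, and let $h_n>0$ satisfy $nh_n^2/V_n\to\infty$. Then
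$$\liminf_{n\to\infty}\frac n{V_n}\ \sup_{\vartheta:\ |\alpha-\alpha_n|+|\beta-\beta_n|\le h_n}\mean(T_n-\alpha)^2\ge1 .$$

{\rm(b)} There is an absolute $c>0$ such that, for large $n$ and any fixed $\beta,\mu,\sigma$,
$$\sup_{\Delta\le2(\log n)/n}\mean(T_n-\alpha)^2\ge c\,\frac{\log^2n}{n^2}.$$
\end{thm}

Compared with the theorem of Yanushkevichiene and Saenko, the leading coefficient is replaced by the least one possible in the four-parameter model, and the remainder is uniformly $o(\alpha^2/n^2)$. In the layer of part (b), the bound $54/n$ is replaced by $O(n^{-2}\log^2n)$. Compared with the likelihood theory, we control the mean-square deviation itself and put no restriction on the parameters. Our estimate differs from Zolotarev's, and we do not obtain a rate for $\varepsilon_n$.

\section{Algorithm for estimating the exponent}\label{sec:alg}

Fix $\eta\in(0,1/10)$. A number $\delta\in(0,1/10)$ depending only on $\eta$ will be chosen later, and at the end $\eta$ will tend slowly to zero. Put $m=\lfloor\eta n\rfloor$ and split the sample into three blocks of sizes $2m$, $m$ and $N=n-3m$. The first two blocks generate a $\sigma$-field $\F$ and supply preliminary estimates.

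We apply Zolotarev's method to the symmetric variables $D_j=X_{2j-1}-X_{2j}$, $j\le m$. Let $A$ and $B^2$ be the sample mean and the unbiased sample variance of $\log|D_j|$. Set
$$
\tilde\alpha=\max\left(\frac{6B^2}{\pi^2}-\frac12,\ \frac14\right)^{-1/2},\qquad
\log\tilde\sigma=A+\euler-\frac{\log2+\euler}{\tilde\alpha}.
$$

Location and skewness are needed only when $\alpha\ge a$ for a given $a>0$. Put
$$q=\beta\omega_\alpha(2),\qquad \Omega_\alpha(k)=\frac{k^\alpha-k}{2^\alpha-2}\quad(k>0),$$
where the singularity at $\alpha=1$ is removable. Then $\beta\omega_\alpha(k)=q\Omega_\alpha(k)$ and $\Omega_\alpha(2k)-2\Omega_\alpha(k)=k^\alpha$. By tightness there is $M_a$ with $\prob(|Z|>M_a)\le1/4$ for all $\alpha\ge a$ and all $\beta$. Choose $k_0\in(0,1/4]$ so that $4M_ak_0+|\omega_\alpha(k)|\le1$ for $0<k\le4k_0$ and $\alpha\ge a$.

Let $x_0$ be a median of the first block. For $j=1,2$, let $\Phi_j$ be the principal argument of the average of $\exp\{ijk_0(X_l-x_0)/\tilde\sigma\}$ over the second block. Set
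\begin{equation}\label{eq:pilot}
\tilde q=(\Phi_2-2\Phi_1)k_0^{-\tilde\alpha},\qquad
\tilde\mu=x_0+\tilde\sigma\bigl(\Phi_1-\tilde q\,\Omega_{\tilde\alpha}(k_0)\bigr)/k_0 .
\end{equation}
We measure the errors by
$$\err_0=|\tilde\alpha/\alpha-1|+\alpha|\log(\tilde\sigma/\sigma)|,\qquad
\err_a=\err_0+|\tilde q-q|+|\tilde\mu-\mu|/\sigma .$$

\begin{prop}\label{prop:pilot}
Let $m\ge6$ and $p\ge2$. For all admissible parameters,
$$\mean\min(\err_0,1)^p\le C_pm^{-p/2},\qquad \mean(\tilde\alpha/\alpha)^4\le Cm^2 .$$
If $\alpha\ge a$, then also $\mean\min(\err_a,1)^p\le C_{p,a}m^{-p/2}$.
\end{prop}

\begin{proof}
The variable $D_j^0=D_j/(2^{1/\alpha}\sigma)$ has characteristic function $e^{-|k|^\alpha}$. Put $\xi_j=\alpha\log|D_j^0|$. The Mellin transform of the symmetric stable law (Zolotarev 1986) gives
\begin{equation}\label{eq:mellin}
\mean e^{z\xi_j}=\frac{\Gamma(1-z)}{\Gamma(1-\alpha z)\cos(\pi\alpha z/2)},\qquad|\re z|\le1/4 .
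\end{equation}
So $\xi_j$ has mean $\euler(1-\alpha)$ and variance $\pi^2/6+\pi^2\alpha^2/12$, and each of its moments is bounded uniformly in $\alpha$. Let $\zeta$ be the sum of the absolute errors of the sample mean and the sample variance of the $\xi_j$. The Marcinkiewicz--Zygmund inequality gives $\mean\zeta^p\le C_pm^{-p/2}$. Since $\alpha^{-2}\ge1/4$, we have $|\alpha^2/\tilde\alpha^2-1|\le6\zeta/\pi^2$. Also
$$\alpha\log(\tilde\sigma/\sigma)=\alpha(A-\mean A)+(\log2+\euler)(1-\alpha/\tilde\alpha).$$
Hence $\min(\err_0,1)\le C\zeta$, and the first inequality follows.

For real $x$ we have $|\Gamma(1-ix)|^2\cosh^2(\pi x/2)=(\pi x/2)\coth(\pi x/2)\ge1$. By (\ref{eq:mellin}), $|\mean e^{ix\xi_j}|\le|\Gamma(1-ix)|$, so the density of $\xi_j$ is bounded by an absolute constant. If $\alpha B\le x$, then $|\xi_j-\xi_1|\le\sqrt{2m}\,x$ for $j=2,\dots,6$. Thus $\prob(\alpha B\le x)\le(C\sqrt m\,x)^5$, and $\mean(\alpha B)^{-4}\le Cm^2$. Since $\tilde\alpha^{-2}\ge2B^2/\pi^2$, the second inequality follows.

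Let $\alpha\ge a$ and $s=\sigma/\tilde\sigma$. By Hoeffding's inequality and the first part, outside an event of probability at most $C_{p,a}m^{-p/2}$ we have $|x_0-\mu|\le M_a\sigma$ and $|s-1|\le C_a\err_0\le1/2$. Given such a first block, the average defining $\Phi_j$ has an expectation of modulus at least $1/e$ and of argument
$$jk_0(\mu-x_0)/\tilde\sigma+q\,\Omega_\alpha(jk_0s)\in[-1,1].$$
By Hoeffding's inequality, $\Phi_j$ differs from this argument by a variable whose $p$th absolute moment is at most $C_pm^{-p/2}$. If these two differences vanish, $s=1$ and $\tilde\alpha=\alpha$, then (\ref{eq:pilot}) returns $q$ and $\mu$ exactly. The errors $\tilde q-q$ and $(\tilde\mu-\mu)/\sigma$ are Lipschitz functions of the two differences, $s$ and $\tilde\alpha$ near that point, with a constant depending only on $a$. This gives the last inequality.
\end{proof}

From the third block we now compute a statistic $\alpha^*$. A bar denotes the average over this block. There are three cases.

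\paragraph{Case 1: $\tilde\alpha<\delta$.}
We use a weighted form of the regression of Press (1972) and Koutrouvelis (1980). Fix $H\in C_c^\infty(0,\infty)$, with support in $[u_0,u_1]$, $u_0>0$, such that
\begin{equation}\label{eq:H}
\int H\,du=0,\qquad\int H\log u\,du=1,\qquad\int e^uH^2\,du\le(1+\eta)\frac6{\pi^2}.
\end{equation}
Such a function exists. Indeed, $6\pi^{-2}e^{-u}(\log u+\euler)$ satisfies (\ref{eq:H}) with $\eta=0$, and the two constraints are independent continuous functionals on $L^2(e^udu)$. Fix also a smooth compactly supported function $\Lambda$ on the complex plane that equals $\log(-\log|z|)$ for $e^{-2u_1}\le|z|\le e^{-u_0/2}$. Let $\varphi_N$ be the empirical characteristic function of the third block. Put
$$w(u)=-uH'(u),\qquad k_u=u^{1/\tilde\alpha}/\tilde\sigma,\qquad
\alpha^*=\tilde\alpha\int w(u)\Lambda(\varphi_N(k_u))\,du .$$

\paragraph{Case 2: $\delta\le\tilde\alpha\le2-\delta$.}
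We make a one-step correction in the manner of Le Cam. Use (\ref{eq:pilot}) with $a=\delta/2$. Let $\tilde\beta$ be the point of $[-1,1]$ nearest to $\tilde q/\omega_{\tilde\alpha}(2)$, and let $\tilde z=(\tilde\alpha,\tilde\beta)$. Take the functions $\psi_z$ of Lemma~\ref{lem:test} below for $\mathcal K=[\delta/2,2-\delta/2]\times[-1,1]$. Put
$$\alpha^*=\tilde\alpha+\overline{\psi_{\tilde z}\bigl((X-\tilde\mu)/\tilde\sigma\bigr)}-\mean_{(\tilde z,0,1)}\psi_{\tilde z}.$$

\paragraph{Case 3: $\tilde\alpha>2-\delta$.}
We use a smoothed count of large observations. Counts of this kind are used for the jump activity of processes by A\"\i t-Sahalia and Jacod (2009) and Mies (2019). Here the threshold has to be placed just beyond the point where the power tail overtakes the normal one.

Use (\ref{eq:pilot}) with $a=3/2$, and put $\tilde b=\tilde q/(2^{\tilde\alpha}-2)$ and $\tilde\mu_1=\tilde\mu-\tilde\sigma\tilde b$. Let $N_0$ be the number of $j\le m$ with $|D_j|>\tilde\sigma\log n$. Define the threshold $t>0$ by
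$$
t^2=4(1+2\eta)\tilde\lambda,\qquad
\tilde\lambda=\begin{cases}\log\bigl(1/(2-\tilde\alpha)\bigr),&2-\tilde\alpha>n^{-1/3},\\ \log\bigl(n/(N_0+1)\bigr),&2-\tilde\alpha\le n^{-1/3}.\end{cases}
$$
Fix a smooth even function $\chi$ with values in $[0,1]$, equal to $0$ for $|x|\le1$ and to $1$ for $|x|\ge1+\eta$. Write $1-\chi(x)=\int g(u)e^{iux}du$, where $g$ is a real even Schwartz function. Put
\begin{gather*}
\kappa=\int\chi(x)|x|^{-3}dx\in[(1+\eta)^{-2},1],\\
p_t(d,b,y,s)=1-\int g(u)\exp\left\{iyu/t-|su/t|^{2-d}(1-ib\sign u)\right\}du .
\end{gather*}
The function $p_t$ is real. For $\alpha>1$ and $b=\beta\tan(\pi\alpha/2)$ we have
\begin{equation}\label{eq:pmean}
\mean\chi(X/t)=p_t(\Delta,b,\mu-\sigma b,\sigma).
\end{equation}
Let $P(d)=p_t(d,\tilde b,0,1)$ on $[0,1/t]$, and continue $P$ linearly to $\mathbb R$ with slope $\kappa/t^2$. Put
$$\alpha^*=2-P^{-1}(\bar\chi),\qquad\bar\chi=\overline{\chi\bigl((X-\tilde\mu_1)/(\tilde\sigma t)\bigr)} .$$
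If $t<1$ or $P$ is not strictly increasing, put $\alpha^*=\tilde\alpha$ instead.

\medskip
In every case, the final estimate $\hat\alpha$ is the point of $[0,2\tilde\alpha]$ nearest to $\alpha^*$.

\section{Bounds for the mean-square deviation of the estimate $\hat\alpha$}

The proof of Theorem~\ref{thm:main} rests on seven lemmas. The first four describe the Fisher information up to the boundary, and the other three analyse the algorithm.

For $\alpha<2$, the variable $Z$ has L\'evy density
$$\nu(y)=c_\alpha(1+\beta\sign y)|y|^{-1-\alpha},\qquad c_\alpha=\pi^{-1}\Gamma(1+\alpha)\sin(\pi\alpha/2).$$
Its drift, for truncation at $|y|\le1$, is $a_0=-\beta\bigl(2c_\alpha/(\alpha-1)+\tan(\pi\alpha/2)\bigr)$. This is smooth for $0<\alpha\le2$, since the poles at $\alpha=1$ cancel. The variable $X$ has L\'evy density $\sigma^\alpha\nu$ and a drift that is smooth in $\vartheta$.

We shall use the Mecke formula (Last and Penrose 2017, Chapter~4). For a Poisson process $\Pi$ of intensity $\nu$ it reads
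$$\mean\sum_{y\in\Pi}F(y,\Pi)=\int\mean F(y,\Pi\cup\{y\})\,\nu(y)\,dy,$$
and there is an analogous formula for sums over pairs of distinct points. Expressing a score through the jumps is a known device, and so is the use of convolution to control Fisher information; compare Trabs (2013) and Bobkov, Chistyakov and G\"otze (2014). We need a version that is uniform in $\beta$.

\begin{lemma}\label{lem:score}
Let $\alpha<2$ and $\vartheta=(\alpha,\beta,0,1)$. For each parameter $\vartheta_j$ entering $I$, we have $\partial_jf=s_jf$ almost everywhere, where $\mean s_j(Z)=0$ and $\mean|s_j(Z)|^{5/2}<\infty$. The matrix $I$ is nonsingular and is continuous on $(0,2)\times(-1,1)$. Its $(\alpha,\mu,\sigma)$ block is continuous on $(0,2)\times[-1,1]$.
\end{lemma}

\begin{proof}
A dot denotes the derivative in $\vartheta_j$. For $\psi\in C_c^\infty(\mathbb R)$, Fourier inversion and the L\'evy--Khintchine formula give
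\begin{equation}\label{eq:gen}
\begin{gathered}
\int\psi\dot f\,dx=\mean\mathcal A\psi(Z),\\
\mathcal A\psi(x)=\dot a_0\psi'(x)+\int\bigl[\psi(x+y)-\psi(x)-y\psi'(x)\ind_{|y|\le1}\bigr]\dot\nu(y)\,dy .
\end{gathered}
\end{equation}
This also holds for the one-sided derivative in $\beta$ at $|\beta|=1$. Apart from that case, $\dot\nu=\ell\nu$. For the parameters $\alpha,\beta,\mu,\sigma$, the function $\ell$ equals, respectively,
$$c_\alpha'/c_\alpha-\log|y|,\qquad \sign y/(1+\beta\sign y),\qquad 0,\qquad\alpha .$$
So $|\ell(y)|\le A_\ell(1+|\log|y||)$ for a constant $A_\ell$.

Fix $r\in(0,1]$. Taylor's formula, used for $|y|\le r$, gives
$$\mathcal A\psi(x)=a_1\psi'(x)+a_2\psi''(x)+\int\psi'''(x+z)K(z)\,dz+\int_{|y|>r}[\psi(x+y)-\psi(x)]\dot\nu(y)\,dy,$$
where
$$a_1=\dot a_0-\int_{r<|y|\le1}y\dot\nu\,dy,\qquad a_2=\frac12\int_{|y|\le r}y^2\dot\nu\,dy,\qquad
K(z)=\frac{\ind_{|z|\le r}}2\int_z^{r\sign z}(y-z)^2\dot\nu\,dy .$$
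Since $|y|^{1-\alpha}\le|y|^{-1}$ for $|y|\le1$, we have
\begin{equation}\label{eq:K}
|K(z)|\le A_\ell|z|^{1+\alpha}(1+|\log|z||)^2\,\nu(z)\ind_{|z|\le r}.
\end{equation}

Realize $Z$ as the value at time $1$ of a L\'evy process. Let $Z_1,\dots,Z_4$ be its increments over the four quarters of $[0,1]$. Let $\Pi$ be the set of its jumps, and $\Pi_4$ the set of jumps in the last quarter. Let $f_1$ be the density of $Z_1$, and put $\rho_i=-f_1'(Z_i)/f_1(Z_i)$.

Since $f_1\ge0$, Taylor's formula gives $f_1'^2\le2\|f_1''\|_\infty f_1$. Every stable density is unimodal (Yamazato 1978). Therefore
$$\mean|\rho_i|^{5/2}\le(2\|f_1''\|_\infty)^{3/4}\int|f_1'|f_1^{-3/4}dx=8(2\|f_1''\|_\infty)^{3/4}\|f_1\|_\infty^{1/4}.$$
By Fourier inversion, this is bounded uniformly in $\beta$ and in $\alpha\in[a,2]$, for each $a>0$. Also $\mean\rho_i=0$. Define
\begin{equation}\label{eq:S}
\begin{gathered}
Q=4\sum_{y\in\Pi_4}\frac{K(y)}{\nu(y)},\qquad M=\sum_{y\in\Pi,\ |y|>r}\ell(y),\\
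S=a_1\rho_1+a_2\rho_1\rho_2+\rho_1\rho_2\rho_3Q+M-\int_{|y|>r}\dot\nu\,dy .
\end{gathered}
\end{equation}
Adding a point $y$ to $\Pi$ adds $y$ to $Z$. Hence, by the Mecke formula, the last two terms of $\mathcal A\psi(Z)$ have expectations $\mean[\psi'''(Z)Q]$ and $\mean[\psi(Z)(M-\mean M)]$. Integrating by parts in $Z_1,Z_2,Z_3$, we obtain $\int\psi\dot f=\mean[\psi(Z)S]$. Thus $\dot f=s_jf$ almost everywhere, with
$$s_j(Z)=\mean(S\mid Z),\qquad\mean S=0.$$

Take $r=1$. By (\ref{eq:K}) and the bound on $\ell$, the first four cumulants of the Poisson sums $Q$ and $M$ are locally bounded. So $\mean|s_j|^{5/2}$ is locally bounded on $(0,2)\times[-1,1]$ for the parameters $\alpha,\mu,\sigma$, and on $(0,2)\times(-1,1)$ for $\beta$.

To prove continuity at a given point, take a compact set $E\subset\{f>0\}$ of probability close to one. The integral of $s_is_jf$ over $E$ is continuous at that point. By H\"older's inequality, the integral over the complement is $O(\prob(Z\notin E)^{1/5})$ in a neighbourhood of the point. The continuity statements follow.

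Finally, suppose that $\sum v_j\partial_jf=0$. Then $\sum v_j\partial_j\log\varphi=0$. The real part is $-|k|^\alpha(v_\alpha\log|k|+\alpha v_\sigma)$, so $v_\alpha=v_\sigma=0$. It remains that $v_\beta\omega_\alpha(k)+v_\mu k=0$ for all $k$, so $v_\beta=v_\mu=0$. Hence the four functions $\partial_jf$ are linearly independent, even when $|\beta|=1$, and $I$ is nonsingular.
\end{proof}

For $z=(\alpha,\beta)$, let $\nabla_z\psi\in\mathbb R^4$ be the gradient of $\vartheta\mapsto\mean_\vartheta\psi(X)$ at $(z,0,1)$. Let $\mathbf e_j$ be the coordinate vectors, with $\mathbf e_1$ corresponding to $\alpha$.

\begin{lemma}\label{lem:test}
The function $V$ is positive and continuous on $(0,2)\times[-1,1]$. For each compact subset $\mathcal K$ and each $\eta>0$ there is a measurable family $\psi_z$, $z\in\mathcal K$, bounded in a finite-dimensional subspace of $C_c^\infty(\mathbb R)$, such that
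$$\nabla_z\psi_z=\mathbf e_1,\qquad\mean_{(z,0,1)}\psi_z^2\le(1+\eta)V(z).$$
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:var}
V(z)=\inf\{\mean\psi(Z)^2:\ \psi\in C_c^\infty,\ \nabla_z\psi=\mathbf e_1\}.
\end{equation}
Let $\mathbf s$ be the vector of scores, and put $\psi_*=\mathbf e_1^TI^{-1}\mathbf s$. Then $\mean\psi_*^2=V$ and $\mean\psi_*\mathbf s=\mathbf e_1$. Any $\psi$ in (\ref{eq:var}) has $\mean\psi\psi_*=V$, so $\mean\psi^2\ge V$.

For the converse, use the independence of the $\partial_jf$ to choose $\psi^{(j)}\in C_c^\infty$ with $\nabla_z\psi^{(j)}=\mathbf e_j$, $j=1,\dots,4$. It suffices to find $\psi_k\in C_c^\infty$ with $\psi_k\to\psi_*$ in $L^2(f)$ and $\nabla_z\psi_k\to\mathbf e_1$, since a small combination of the $\psi^{(j)}$ then makes the constraint exact. If $|\beta|<1$, any approximating sequence will do.

Let $\beta=1$; the case $\beta=-1$ is symmetric. Only the $\beta$-component of the gradient needs attention. Take a nonzero smooth $\zeta\ge0$ supported in $[-1,1]$, and put $\zeta_\tau(x)=\zeta(x+\tau)$ for large $\tau$. The L\'evy measure vanishes on the negative half-line, so $\mean e^{-Z}<\infty$ (Sato 1999, Theorem~25.3). Hence $\prob(Z\le1-\tau)=O(e^{-\tau})$, and $\|\zeta_\tau\|_{L^2(f)}=O(e^{-\tau/2})$.

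Apply (\ref{eq:gen}) to the derivative in $\beta$, for which $\dot\nu(y)=c_\alpha|y|^{-1-\alpha}\sign y$. The function $\mathcal A\zeta_\tau$ is bounded uniformly in $\tau$. For $x>1-\tau$ it equals $-c_\alpha\int\zeta_\tau(x+y)|y|^{-1-\alpha}dy\le0$, and for $|x|\le\tau/2$ this is at most $-c\tau^{-1-\alpha}$. So $|\int\zeta_\tau\partial_\beta f|\ge c'\tau^{-1-\alpha}$ for large $\tau$. Thus the $\beta$-component of $\nabla_z\psi_k$ can be cancelled by adding a multiple of $\zeta_\tau$ of arbitrarily small $L^2(f)$ norm. This proves (\ref{eq:var}).

Now let $\psi$ nearly attain the infimum at $z$. For $z'$ near $z$ there are continuous coefficients $c_j(z')$, vanishing at $z$, such that $\psi_{z'}=\psi+\sum c_j(z')\psi^{(j)}$ satisfies $\nabla_{z'}\psi_{z'}=\mathbf e_1$. By (\ref{eq:var}), $V$ is upper semicontinuous.

By Lemma~\ref{lem:score}, $V$ is continuous for $|\beta|<1$. Moreover, $V$ is everywhere at least the $\alpha\alpha$ entry of the inverse of the $(\alpha,\mu,\sigma)$ block. That entry is positive and continuous, and it equals $V$ when $|\beta|=1$. Hence $V$ is continuous everywhere. The required family is obtained by covering $\mathcal K$ with finitely many neighbourhoods on which the functions $\psi_{z'}$ satisfy the stated bound.
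\end{proof}

By a \emph{curve} we mean a smooth map $a\mapsto\vartheta(a)$ with first coordinate $a\in(0,2)$, along which either $|\beta|<1$ or $\beta$ is constant. Let $J(a)$ be its Fisher information. After a change of location and scale, $J=v^TIv$ for a vector $v$ with $v_\alpha=1$. Therefore
\begin{equation}\label{eq:JV}
J\ge1/V,\qquad\text{with equality for } v=I^{-1}\mathbf e_1/V .
\end{equation}
Along a curve the density is smooth and the score has mean zero. So the van Trees inequality (Gill and Levit 1995), with a squared-cosine prior, gives for any estimate $T_n$
\begin{equation}\label{eq:vT}
\sup_{|a-\alpha|\le h}\mean_{\vartheta(a)}(T_n-a)^2\ge\Bigl(n\sup_{|a-\alpha|\le h}J(a)+\pi^2/h^2\Bigr)^{-1}.
\end{equation}

The next lemma makes the upper estimate of Nagaev, Shkol'nik and Matsui uniform on the closed interval of $\beta$.

\begin{lemma}\label{lem:two}
As $\Delta\to0$, we have $I_{\alpha\alpha}\le(1+o(1))/(4\Delta\log(1/\Delta))$ uniformly in $\beta\in[-1,1]$.
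\end{lemma}

\begin{proof}
Put $\lambda=\log(1/\Delta)$, and use (\ref{eq:S}) for the parameter $\alpha$ with $r=1/\lambda$. The function $c_\alpha/\Delta$ is smooth near $\alpha=2$ and tends to $1$. Hence $\ell(y)=-1/\Delta-\log|y|+O(1)$ and $A_\ell=O(1/\Delta)$. Direct integration gives
$$a_1=O(\lambda^2),\qquad a_2=\partial_\alpha(c_\alpha r^\Delta/\Delta)=O(\log\lambda),$$
where $r$ is held fixed in the differentiation, and
$$\int_{|y|>r}|\dot\nu|\,dy=O(\lambda^3),\qquad\int_{|y|>r}\ell^2\nu\,dy=O(\lambda^3/\Delta).$$
By (\ref{eq:K}), $\mean Q^2=(\int K)^2+4\int K^2/\nu=O(1+r^3/\Delta)$. Consequently
\begin{equation}\label{eq:SM}
\mean(S-M)^2=o\bigl(1/(\Delta\lambda)\bigr).
\end{equation}

Fix $\epsilon\in(0,1)$ and put $x_1=2\sqrt{(1-\epsilon)\lambda}$. Fourier inversion gives $|\partial_\alpha f|\le C$ for $\alpha\in[3/2,2]$. So $f$ differs from $e^{-x^2/4}/(2\sqrt\pi)$ by at most $C\Delta$. It follows that $f\ge c\Delta^{1-\epsilon}$ on $[-x_1,x_1]$, and that $\prob(|Z|>\epsilon x_1)=o(\lambda^{-4})$. The first fact yields
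$$\mean\bigl[s_\alpha^2\ind_{|Z|\le x_1}\bigr]\le Cx_1\Delta^{\epsilon-1}=o\bigl(1/(\Delta\lambda)\bigr).$$
The second fact and the Mecke formula yield
\begin{align*}
\mean\bigl[M^2\ind_{|Z|>x_1}\bigr]&\le\Bigl(\int_{|y|>r}|\dot\nu|\,dy\Bigr)^2+\int_{|y|>r}\ell^2\,\prob(|Z+y|>x_1)\,\nu\,dy\\
&\le o\Bigl(\frac1{\Delta\lambda}\Bigr)+\int_{|y|>(1-\epsilon)x_1}\ell^2\nu\,dy=\frac{1+o(1)}{4(1-\epsilon)^3\Delta\lambda}.
\end{align*}
In the last step we used $\int_{|y|>x}\nu=2c_\alpha x^{-\alpha}/\alpha\sim\Delta/x^2$ for $x\asymp\sqrt\lambda$. By Jensen's inequality, $\mean[s_\alpha^2\ind_{|Z|>x_1}]\le\mean[S^2\ind_{|Z|>x_1}]$. Apply (\ref{eq:SM}) and let $\epsilon\to0$.
\end{proof}

As $\alpha\to0$, the power $-\alpha$ of the modulus of a standard strictly stable variable tends to an exponential variable (Cressie 1975). This suggests the constant $\pi^2/6$ in the next lemma.

\begin{lemma}\label{lem:zero}
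There is a family of curves on $0<a\le1/2$ whose $(\alpha,\beta)$ coordinates cover $(0,1/2]\times[-1,1]$, with the following properties. The derivative $d\beta/da$ is uniformly bounded, and $J(a)\le(\pi^2/6+o(1))/a^2$ as $a\to0$, uniformly over the family.
\end{lemma}

\begin{proof}
Let $U$ be uniform on $(0,\pi)$ and let $W$ be standard exponential. For $|\theta|\le1$, let $Y$ have characteristic function $\exp\{-|k|e^{-i\pi\theta\sign k/2}\}$. This is a shifted Cauchy law, or the constant $\pm1$ if $\theta=\pm1$. Take $U,W,Y$ independent, and put
$$\gamma_a(u)=a\log\sin au+(1-a)\log\sin(1-a)u-\log\sin u,\qquad s(a)=(1-a)/a .$$
By Kanter (1975), the variable $S_a=e^{\gamma_a(U)/a}W^{-s(a)}$ has Laplace transform $e^{-z^a}$. So $YS_a$ has characteristic function $\exp\{-|k|^ae^{-i\pi a\theta\sign k/2}\}$. It is stable with exponent $a$ and skewness $\beta(a)=\tan(\pi a\theta/2)/\tan(\pi a/2)$. For fixed $\theta$, take the curve formed by the laws of $YS_ae^{(1-\euler)s(a)}$. The claims about the covering and about $d\beta/da$ follow from the formula for $\beta(a)$.

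Given $(Y,U)$, this variable has a fixed sign, and the logarithm of its modulus is
$$\log|Y|+\gamma_a(U)/a-s(a)(\log W-1+\euler).$$
This is a location-scale family. Its score with respect to $a$ is
$$\frac{r_a(U)(1-W)+\bigl[1+(\log W-1+\euler)(1-W)\bigr]}{a(1-a)},\qquad r_a=a\,\partial_a\gamma_a-\gamma_a .$$
The variable $1-W$ and the expression in square brackets are orthogonal, with second moments $1$ and $\pi^2/6$. The law of $(Y,U)$ does not depend on $a$, and discarding $(Y,U)$ cannot increase the information. Hence
$$J(a)\le\frac{\pi^2/6+\mean r_a(U)^2}{a^2(1-a)^2}.$$
Finally,
$$r_a(u)=a^2u\cot au-a(1-a)u\cot(1-a)u+\log\frac{\sin u}{\sin(1-a)u}$$
tends to zero pointwise as $a\to0$. For $a\le1/2$ the first two terms are uniformly bounded, and $\frac12\sin u\le\sin(1-a)u\le1$. Thus $|r_a(u)|\le C+|\log\sin u|$, and $\mean r_a(U)^2\to0$ by dominated convergence.
\end{proof}

Introduce the notation
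$$v_1=6\alpha^2/\pi^2,\qquad v_2=V(\alpha,\beta),\qquad v_3=4\Delta\log(1/\Delta),$$
with $v_3=0$ at $\Delta=0$. By (\ref{eq:JV}) and Lemmas~\ref{lem:two} and~\ref{lem:zero}, for small enough $\delta$ we have
\begin{equation}\label{eq:vV}
v_1\le(1+\eta)V\quad\text{if }\alpha\le2\delta,\qquad v_3\le(1+\eta)V\quad\text{if }\Delta\le2\delta .
\end{equation}

We turn to the algorithm. From now on, $C$ denotes an absolute constant, and $C_\eta$ denotes a constant that depends on $\eta$ but not on $\delta$. The phrase ``for large $n$'' refers to a threshold that depends only on $\eta$ and $\delta$.

\begin{lemma}\label{lem:p}
As $t\to\infty$, the following hold uniformly for $0\le d\le1/t$, $|b|,|b'|\le1$ and $|y|+|s-1|\le t^{-2}$.
\begin{itemize}
\item[\rm(i)] $t^2\partial_dp_t\to\kappa$ and $t^2\partial_bp_t\to0$.
\item[\rm(ii)] The derivatives of $\partial_dp_t$ and $\partial_bp_t$ in $y$ and $s$ are bounded by $C_\eta t^{-2}\log t$.
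\item[\rm(iii)] $p_t(0,0,y,s)$ and its derivatives in $y$ and $s$ are bounded by $C_\eta e^{-t^2/4}$.
\item[\rm(iv)] $|p_t(d,b,0,1)-p_t(d,b',0,1)|\le C_\eta t^{-4}|b^2-b'^2|$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $\chi(x)=\int g(u)(1-\cos ux)\,du$ and $c_\alpha\int(1-\cos ux)|x|^{-1-\alpha}dx=|u|^\alpha$. Hence
$$\int g(u)|u|^{2-d}du=c_{2-d}\int\chi(x)|x|^{d-3}dx=\kappa d+o(d)\qquad(d\to0).$$
In particular, $-\int g(u)u^2\log|u|\,du=\kappa$.

Put $k=su/t$, and let $E(u)$ be the exponential in the definition of $p_t$. Then $|E|\le1$, $|E-1|\le C(1+u^2)/t$, and $t^d\to1$. We have
$$\partial_dp_t=-\int gE\,(1-ib\sign u)|k|^{2-d}\log|k|\,du,\qquad\partial_bp_t=-i\int gE\,|k|^{2-d}\sign u\,du .$$
Replacing $E$ by $1$ changes these integrals by $O(t^{-3}\log t)$. After this replacement the odd parts integrate to zero. The second expression vanishes, and the first becomes
$$-(s/t)^{2-d}\left(\int g|u|^{2-d}\log|u|\,du+\log(s/t)\int g|u|^{2-d}du\right)=\frac{\kappa+o(1)}{t^2}.$$
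This proves (i). Differentiation of the same integrals in $y$ or $s$ gives (ii), because $g$ is a Schwartz function.

In (iii), $p_t(0,0,y,s)=\mean\chi((y+sZ)/t)$, where $Z$ is normal with mean $0$ and variance $2$. The derivative $\chi'$ is supported in $1\le|x|\le1+\eta$. So this expectation and its derivatives are at most $C_\eta\prob(|y+sZ|>t)\le C_\eta e^{-t^2/4}$.

For (iv), write $p_t(d,b,0,1)=1-\int g\,e^{-|k|^{2-d}}\cos(b|k|^{2-d})\,du$ with $k=u/t$, and use $|\cos x-\cos x'|\le|x^2-x'^2|/2$.
\end{proof}

Put $\Delta_*=\max(\Delta,1/n)$ and $\lambda_*=\log(1/\Delta_*)$.

\begin{lemma}\label{lem:good}
For large $n$ and every admissible $\vartheta$ there is an event $G\in\F$, with $\prob(G^c)\le n^{-10}$, on which the following hold.
\begin{itemize}
\item[\rm(i)] $\err_0\le n^{-2/5}$, and $\err_a\le n^{-2/5}$ for each $a\in\{\delta/2,3/2\}$ with $a\le\alpha$.
\item[\rm(ii)] Case 1 implies $\alpha\le2\delta$. Case 2 implies $\delta/2\le\alpha\le2-\delta/2$. Case 3 implies $\Delta\le2\delta$.
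\item[\rm(iii)] In Case 3, $4(1+\eta)\lambda_*\le t^2\le4(1+3\eta)\lambda_*$.
\end{itemize}
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:pilot} and Markov's inequality, (i) fails with a probability smaller than any power of $1/n$. For large $n$, (i) implies (ii). For (iii), it suffices to show that $\tilde\lambda/\lambda_*\to1$ uniformly.

If $2-\tilde\alpha>n^{-1/3}$, then (i) gives $(2-\tilde\alpha)/\Delta\to1$. So $\tilde\lambda=\lambda_*+o(1)$, while $\lambda_*\ge1$.

Otherwise $\Delta\le2n^{-1/3}$. By (i), $N_0$ then lies between the two binomial variables
$$N_-=\#\{j:|D_j^0|>\log n\},\qquad N_+=\#\{j:|D_j^0|>\tfrac12\log n\}.$$
By (\ref{eq:pmean}), $p_x(\Delta,0,0,1)\le\prob(|D_j^0|>x)\le p_{x/2}(\Delta,0,0,1)$. Parts (i) and (iii) of Lemma~\ref{lem:p} give, for large $n$,
$$\mean N_-\ge\frac{n\Delta}{C_\eta\log^2n},\qquad\mean N_+\le n\Delta_* .$$
By Chernoff's inequalities, outside an event of probability smaller than any power of $1/n$,
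$$N_+\le n\Delta_*\log^2n,\qquad N_-+1\ge n\Delta_*/\log^5n .$$
The second inequality is trivial if $n\Delta_*\le\log^5n$, and otherwise $\mean N_-\ge C_\eta^{-1}\log^3n$. When $\Delta\le2n^{-1/3}$, we include both inequalities in $G$. Then $\tilde\lambda=\lambda_*+O(\log\log n)$, while $\lambda_*\ge\frac13\log n-\log2$.
\end{proof}

Let $G_i\in\F$ be the part of $G$ on which Case $i$ occurs.

\begin{lemma}\label{lem:exp}
Let $\delta=\delta(\eta)$ be small enough and let $n$ be large. On each nonempty $G_i$ we have $\alpha^*-\alpha=L+R$, where $\mean(L\mid\F)=0$ and
$$\mean(L^2\mid\F)\le(1+C\eta)\frac{v_i}n+C\eta^2\frac{\alpha^2}{n^2},\qquad
\mean\bigl[R^2\ind_{G_i}\bigr]\le C\eta^2\left(\frac{v_i}n+\frac{\alpha^2}{n^2}\right).$$
\end{lemma}

\begin{proof}
The third block is independent of $\F$, and $n/N\le1+C\eta$.

\emph{Case 1.} Put $x_u=-\log|\varphi(k_u)|=(\sigma/\tilde\sigma)^\alpha u^{\alpha/\tilde\alpha}$. On $G$, we have $x_u\to u$ uniformly on $[u_0,u_1]$ as $n\to\infty$. Integration by parts in (\ref{eq:H}) gives $\int w\,du=0$ and $\int w\log u\,du=1$. For large $n$ this yields the exact identity
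$$\tilde\alpha\int w(u)\Lambda(\varphi(k_u))\,du=\tilde\alpha\int w(u)\log x_u\,du=\alpha .$$
Taylor's formula for $\Lambda$ now gives the decomposition, with
$$L=-\tilde\alpha\int\frac{w(u)}{x_u}\re\left(\frac{\varphi_N(k_u)}{\varphi(k_u)}-1\right)du,\qquad
|R|\le C_\eta\alpha\int_{u_0}^{u_1}|\varphi_N(k_u)-\varphi(k_u)|^2du .$$
Since $\mean|\varphi_N(k)-\varphi(k)|^4\le C/N^2$ for every $k$, we get $\mean(R^2\mid\F)\le C_\eta\alpha^2/n^2\le\eta^2v_1/n$ for large $n$. Next,
\begin{equation}\label{eq:double}
\frac N{\tilde\alpha^2}\,\mean(L^2\mid\F)=\iint\frac{w(u)w(u')}{x_ux_{u'}}\,c(u,u')\,du\,du',
\end{equation}
where, with $k=k_u$ and $l=k_{u'}$,
$$c(u,u')=\frac12\re\left(\frac{\varphi(k+l)}{\varphi(k)\varphi(l)}+\frac{\varphi(k-l)}{\varphi(k)\varphi(-l)}\right)-1 .$$
This function is bounded by $C_\eta$. Linear terms of $\log\varphi$ cancel in it. So for $k>0$ we may replace $\varphi(k)$ by $\exp\{-(\sigma k)^\alpha(1-ib)\}$, where $b=\beta\tan(\pi\alpha/2)$.

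Let $\alpha\to0$ and $\err_0\to0$ along any sequence, and let $u'<u$. Then $b\to0$ and $l/k=(u'/u)^{1/\tilde\alpha}\to0$. Thus $(\sigma(k\pm l))^\alpha\to u$, and $c(u,u')\to e^{u'}-1$. By dominated convergence, (\ref{eq:double}) tends to
$$\iint H'(u)H'(u')\bigl(e^{\min(u,u')}-1\bigr)\,du\,du'=\int e^uH(u)^2du .$$
The sequence was arbitrary. Hence, for small $\delta$ and large $n$, the expression (\ref{eq:double}) is at most $(1+2\eta)6/\pi^2$ on $G_1$.

\emph{Case 2.} On $\mathcal K$, the quantity $|\omega_\alpha(2)|$ is bounded away from zero. Given $\F$, the standardized observations are stable with parameter $\vartheta'=(\alpha,\beta,(\mu-\tilde\mu)/\tilde\sigma,\sigma/\tilde\sigma)$. On $G_2$ this is within $O(n^{-2/5})$ of $(\tilde z,0,1)$; in this case the implied constants depend on $\eta$ and $\delta$. Let $L$ be the average in the definition of $\alpha^*$ minus its conditional mean. Then
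$$R=\mean_{\vartheta'}\psi_{\tilde z}-\mean_{(\tilde z,0,1)}\psi_{\tilde z}-(\alpha-\tilde\alpha)=O(n^{-4/5}),$$
because $\nabla_{\tilde z}\psi_{\tilde z}=\mathbf e_1$ and the second derivatives in $\vartheta$ are uniformly bounded. By Lemma~\ref{lem:test} and uniform continuity,
$$N\mean(L^2\mid\F)\le\mean_{\vartheta'}\psi_{\tilde z}^2\le(1+\eta)V(\alpha,\beta)+o(1).$$
Since $V$ is bounded below on $\mathcal K$, both claims hold for large $n$.

\emph{Case 3.} Put
$$b=\beta\tan(\pi\alpha/2)=\frac q{2^\alpha-2},\qquad y=\frac{\mu-\sigma b-\tilde\mu_1}{\tilde\sigma},\qquad s=\frac\sigma{\tilde\sigma},\qquad\err=\err_{3/2}.$$
On $G_3$ we have $|b|\le2\Delta$ and $|y|+|s-1|+|b-\tilde b|\le C\err$. By (\ref{eq:pmean}), the conditional mean of $\bar\chi$ is $p=p_t(\Delta,b,y,s)$.

For large $n$ we have $\Delta_*\le2\delta$. By Lemma~\ref{lem:good}(iii), for small $\delta$ the threshold $t$ is as large as we please, and $\Delta\le1/t$. For large $n$ we also have $C\err\le t^{-2}$. So Lemma~\ref{lem:p} applies, and $e^{-t^2/4}\le\Delta_*^{1+\eta}$. By part (i) of that lemma, $P$ is strictly increasing and
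$$\alpha^*-\alpha=-(1+\zeta)\frac{t^2}\kappa\bigl(\bar\chi-P(\Delta)\bigr),\qquad|\zeta|\le\eta .$$
Put $L=-t^2(\bar\chi-p)/\kappa$. Then $|R|\le\eta|L|+Ct^2|p-P(\Delta)|$.

Since $\chi^2\le\chi$, parts (i) and (iii) of Lemma~\ref{lem:p} give
$$N\mean(L^2\mid\F)\le\frac{t^4p}{\kappa^2}\le(1+\eta)\frac{\Delta t^2}\kappa+C_\eta\lambda_*^2\Delta_*^{1+\eta}
\le(1+C\eta)\,4\Delta\lambda_*+\eta^2\Delta_*$$
for small $\delta$. Here $4\Delta\lambda_*\le v_3$, $\Delta_*\le v_3+1/n$ and $\alpha\ge1$. This proves the bound for $L$.

To bound $p-P(\Delta)$, first move $(y,s)$ to $(0,1)$. By parts (ii) and (iii), the gradient of $p_t(\Delta,b,\cdot,\cdot)$ is at most $C_\eta(e^{-t^2/4}+\Delta t^{-2}\log t)$. Then move $b$ to $\tilde b$ and use part (iv). We obtain
\begin{align*}
t^2|p-P(\Delta)|&\le C_\eta\left(t^2e^{-t^2/4}\err+\Delta\err\log t+t^{-2}(\Delta\err+\err^2)\right)\\
&\le C_\eta\left(\Delta_*\lambda_*\err+\err^2/\lambda_*\right).
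\end{align*}
By Proposition~\ref{prop:pilot}, the expectation of the square of this quantity on $G_3$ is at most
$$C_\eta\left(\frac{\Delta_*^2\lambda_*^2}n+\frac1{\lambda_*^2n^2}\right)\le\eta^2\left(\frac{\Delta_*}n+\frac1{n^2}\right).$$
The last step holds for small $\delta$, because $\Delta_*\le2\delta$ and $C_\eta$ does not depend on $\delta$. Together with the bound for $L$, this proves the bound for $R$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}.}
Fix $\eta$, and choose $\delta$ so that (\ref{eq:vV}) and Lemma~\ref{lem:exp} hold. Let $n$ be large. Let $v$ be the largest $v_i$ among the cases that Lemma~\ref{lem:good}(ii) allows for the given $\alpha$. By (\ref{eq:vV}), $v\le(1+\eta)V$. The inequality $(L+R)^2\le(1+\eta)L^2+(1+1/\eta)R^2$ and Lemma~\ref{lem:exp} give
\begin{equation}\label{eq:onG}
\mean\bigl[(\alpha^*-\alpha)^2\ind_G\bigr]\le(1+C\eta)\frac vn+C\eta\frac{\alpha^2}{n^2}.
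\end{equation}
On $G$ we have $2\tilde\alpha\ge3\alpha/2$, so $|\hat\alpha-\alpha|\le|\alpha^*-\alpha|$. Everywhere, $|\hat\alpha-\alpha|\le\alpha+2\tilde\alpha$. By Proposition~\ref{prop:pilot} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:offG}
\mean\bigl[(\hat\alpha-\alpha)^2\ind_{G^c}\bigr]\le C\alpha^2m\,\prob(G^c)^{1/2}\le\eta^2\alpha^2/n^2 .
\end{equation}
Thus, for large $n$ and all admissible parameters,
\begin{equation}\label{eq:eta}
\mean(\hat\alpha-\alpha)^2\le(1+C\eta)\frac vn+C\eta\frac{\alpha^2}{n^2},\qquad v\le(1+\eta)V .
\end{equation}

Next we prove (\ref{eq:ends}). The lower bounds for $V$ are given by (\ref{eq:vV}). Fix $(\alpha,\beta)$ with $\alpha<\delta/2$. Near this point, (\ref{eq:eta}) holds with $v=v_1$. Apply (\ref{eq:vT}) to $\hat\alpha$, with $h=n^{-1/3}$, on the straight line through $(\alpha,\beta,0,1)$ in the direction $I^{-1}\mathbf e_1/V$. If $|\beta|=1$, the $\beta$-component of this direction is taken to be zero. By Lemma~\ref{lem:score} and (\ref{eq:JV}), the right side of (\ref{eq:vT}) is $(V+o(1))/n$. Letting $n\to\infty$, we get $V\le(1+C\eta)v_1$. In the same way, $V\le(1+C\eta)v_3$ for $0<\Delta<\delta/2$. Since $\eta$ is arbitrary, (\ref{eq:ends}) follows. Together with Lemma~\ref{lem:test}, it gives
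\begin{equation}\label{eq:order}
c\,\alpha^2\Delta\log(4/\Delta)\le V\le C\alpha^2\Delta\log(4/\Delta).
\end{equation}

We turn to the bias. On $G$, the estimates $\hat\alpha$ and $\alpha^*$ differ only if $|\alpha^*-\alpha|>\alpha/2$. So $|\hat\alpha-\alpha^*|\le2(\alpha^*-\alpha)^2/\alpha$ there. Also $\mean[L\ind_G]=0$. By Lemma~\ref{lem:exp}, (\ref{eq:onG}) and (\ref{eq:offG}),
$$|\mean\hat\alpha-\alpha|\le C\eta\left(\sqrt{V/n}+\frac\alpha n\right)+C\left(\frac V{\alpha n}+\frac\alpha{n^2}\right).$$
By (\ref{eq:order}), $V\le C\alpha^2$, so for large $n$ the second term is absorbed by the first.

Finally, take $\eta_j=1/(j+10)$. Choose $n_1<n_2<\cdots$ so that the bounds above hold with $\eta=\eta_j$ for all $n\ge n_j$. These thresholds do not depend on the parameters. For $n_j\le n<n_{j+1}$, let $\hat\alpha_n$ be the estimate built with $\eta_j$. Then (\ref{eq:main}) and (\ref{eq:bias}) hold with $\varepsilon_n=C\eta_j$. For $12\le n<n_1$, let $\hat\alpha_n=\tilde\alpha$ with $m=6$. By Proposition~\ref{prop:pilot}, its mean-square deviation is at most $C\alpha^2$, so $\varepsilon_n=Cn^2$ serves for these finitely many $n$. The last assertion of the theorem follows from (\ref{eq:main}) and (\ref{eq:order}). \qed

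\section{Optimality of the bound}

\paragraph{Proof of Theorem~\ref{thm:lower}.}
(a) It suffices to consider subsequences along which $(\alpha_n,\beta_n)\to(\alpha_0,\beta_0)\in[0,2]\times[-1,1]$. Put $\Delta_n=2-\alpha_n$. By (\ref{eq:order}) and the assumption on $\Delta_n$, we have $V_n/n=o(\alpha_n^2\Delta_n^2)$. So we can choose $h_n'$ with
$$h_n'=o(h_n),\qquad h_n'=o(\alpha_n\Delta_n),\qquad nh_n'^2/V_n\to\infty .$$
On $|a-\alpha_n|\le h_n'$, choose a curve with $\beta(\alpha_n)=\beta_n$ as follows.
\begin{itemize}
\item If $\alpha_0=0$, take a curve from Lemma~\ref{lem:zero}.
\item If $\alpha_0=2$, keep $\beta,\mu,\sigma$ fixed, so that $J=I_{\alpha\alpha}$ and Lemma~\ref{lem:two} applies.
\item If $0<\alpha_0<2$, take the straight line through $(\alpha_n,\beta_n,0,1)$ in the direction $I^{-1}\mathbf e_1/V$ computed at $(\alpha_0,\beta_0)$, with zero $\beta$-component if $|\beta_0|=1$. By Lemma~\ref{lem:score}, $J\to1/V(\alpha_0,\beta_0)$ uniformly on the segment.
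\end{itemize}
By (\ref{eq:ends}) and the continuity of $V$, we have $\sup J\le(1+o(1))/V_n$ in all three cases. The derivative $d\beta/da$ is bounded, so for large $n$ the curve lies in the set over which the supremum is taken. By (\ref{eq:vT}), this supremum is at least
$$\bigl((1+o(1))n/V_n+\pi^2/h_n'^2\bigr)^{-1}=(1+o(1))V_n/n .$$

(b) Keep $\beta,\mu,\sigma$ fixed, and let $\Delta$ run over $[(\log n)/n,\,2(\log n)/n]$. By Lemma~\ref{lem:two}, $J\le Cn/\log^2n$ on this interval. Apply (\ref{eq:vT}) with $h=(\log n)/(2n)$. \qed

\medskip
Suppose that, in part (a), also $h_n=o(\alpha_n\Delta_n)$. Then $V\sim V_n$ throughout the neighbourhood, and the second term of (\ref{eq:main}) is $o(V_n/n)$. The two theorems therefore show that the minimax mean-square deviation on this neighbourhood is asymptotic to $V_n/n$. On the layer in part (b), they show that it has exact order $n^{-2}\log^2n$.

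\section{Conclusion}

The characteristic exponent can be estimated with the Cram\'er--Rao accuracy uniformly over the whole four-parameter family, up to an additive term $o(\alpha^2/n^2)$. The optimal mean-square deviation is asymptotic to $6\alpha^2/(\pi^2n)$ for small $\alpha$. Near the normal law it is asymptotic to $4(2-\alpha)\log(1/(2-\alpha))/n$, until $2-\alpha$ reaches the order $(\log n)/n$. At a totally skewed law, ignorance of $\beta$ causes no asymptotic loss.

Two questions are not settled here. The proof uses compactness and a diagonal choice of $\eta$, so it gives no numerical value of $\varepsilon_n$ for a given sample size. In the layer $2-\alpha=O((\log n)/n)$, the order of the minimax deviation has been found, but its exact constant has not.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\small
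\item A\"\i t-Sahalia, Y. and Jacod, J. (2009). Estimating the degree of activity of jumps in high frequency data. \emph{Ann. Statist.} 37, 2202--2244.
\item Bobkov, S. G., Chistyakov, G. P. and G\"otze, F. (2014). Fisher information and convergence to stable laws. \emph{Bernoulli} 20, 1620--1646.
\item Cressie, N. (1975). A note on the behaviour of the stable distributions for small index $\alpha$. \emph{Z. Wahrsch. Verw. Gebiete} 33, 61--64.
\item DuMouchel, W. H. (1973). On the asymptotic normality of the maximum-likelihood estimate when sampling from a stable distribution. \emph{Ann. Statist.} 1, 948--957.
\item DuMouchel, W. H. (1983). Estimating the stable index $\alpha$ in order to measure tail thickness: a critique. \emph{Ann. Statist.} 11, 1019--1031.
\item Feuerverger, A. and McDunnough, P. (1981). On the efficiency of empirical characteristic function procedures. \emph{J. Roy. Statist. Soc. B} 43, 20--27.
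\item Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.
\item Kanter, M. (1975). Stable densities under change of scale and total variation inequalities. \emph{Ann. Probab.} 3, 697--707.
\item Koutrouvelis, I. A. (1980). Regression-type estimation of the parameters of stable laws. \emph{J. Amer. Statist. Assoc.} 75, 918--928.
\item Last, G. and Penrose, M. (2017). \emph{Lectures on the Poisson Process}. Cambridge University Press.
\item Lember, J. and Krutto, A. (2020). Estimating the logarithm of characteristic function and stability parameter for symmetric stable laws. arXiv:2008.04423.
\item Matsui, M. (2005). Fisher information matrix of general stable distributions close to the normal distribution. arXiv:math/0502559.
\item Matsui, M. (2019). Asymptotics of maximum likelihood estimation for stable law with continuous parameterization. arXiv:1901.09303.
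\item Matsui, M. and Sueishi, N. (2022). Trigonometrically approximated maximum likelihood estimation for stable law. arXiv:2209.08980.
\item Mies, F. (2019). Rate-optimal estimation of the Blumenthal--Getoor index of a L\'evy process. arXiv:1906.08062.
\item Nagaev, A. V. and Shkol'nik, S. M. (1988). Some properties of symmetric stable distributions close to the normal distribution. \emph{Theory Probab. Appl.} 33, 139--144.
\item Press, S. J. (1972). Estimation in univariate and multivariate stable distributions. \emph{J. Amer. Statist. Assoc.} 67, 842--846.
\item Sato, K. (1999). \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press.
\item Trabs, M. (2013). Information bounds for inverse problems with application to deconvolution and L\'evy models. arXiv:1307.6610.
\item Yamazato, M. (1978). Unimodality of infinitely divisible distribution functions of class $L$. \emph{Ann. Probab.} 6, 523--531.
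\item Yanushkevichiene, O. and Saenko, V. V. (2013). Estimation of the characteristic exponent of stable laws. arXiv:1311.7049.
\item Zolotarev, V. M. (1986). \emph{One-dimensional Stable Distributions}. American Mathematical Society.
\end{list}

\end{document}
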